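# Strategic arrivals of unequal jobs to a single machine: a sharp bound on the longest job

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Glazer, Hassin and Ravner in which customers choose when to send their jobs to a first-come first-served machine. Customers pay linear penalties for starting before or after a common due date, waiting is free, and ties are broken at random. When the jobs are equal, arriving together is an equilibrium. We allow arbitrary known job sizes and find the largest fraction $\lambda^*$ such that an equilibrium exists whenever no job exceeds that fraction of the total work. For equal earliness and tardiness penalties, $\lambda^*=7/17$. Up to the bound, all customers can arrive together at a time that depends only on the penalties and the total work. For every larger fraction we construct an instance with no Nash equilibrium, pure or mixed. If the tardiness penalty exceeds one fifth of the earliness penalty, the instance has no $\varepsilon$-equilibrium for small $\varepsilon$. We also show that, for sizes given in binary, deciding whether a pure equilibrium exists is #P-hard under Turing reductions.

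## 1 Introduction

This paper determines how unequal the jobs in the arrival game of Glazer, Hassin and Ravner [6] can become before equilibrium may be lost. In that game every customer owns one job and wants it to start close to a common due date. The main finding of [6] is that customers arrive simultaneously, because a random place in the queue is at least as good as the first or the last place. Several extensions are examined there, but in all of them the job sizes are equal or identically distributed. In the centralized problem that motivates the game, unequal sizes are the standard case.

Unequal sizes create a conflict. The owner of a long job faces relatively little competing work, so he is tempted to go last. The owner of a short job faces almost all of the work, so he is tempted to go first. A common arrival time must deter both.

We show that such a time exists whenever the longest job is at most a fraction $\lambda^*$ of the total work $P$, for any number of customers. The fraction depends only on the ratio of the penalties. When the penalties are equal, $\lambda^*=7/17$, and everyone can arrive $6P/17$ time units before the due date.

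Our main result is that this fraction cannot be improved, even with asymmetric and mixed strategies. For every penalty ratio and every $\lambda>\lambda^*$, we give an instance with no Nash equilibrium in which all jobs are shorter than $\lambda P$. If the tardiness penalty exceeds one fifth of the earliness penalty, sufficiently accurate approximate equilibria are excluded too. For equal penalties five customers suffice.

Some instances above the bound do have pure equilibria. We prove that recognizing them is #P-hard, already for equal penalties, although the centralized problem is then solved by sorting.

Section 2 discusses related work and Section 3 presents the model. Section 4 contains the equilibrium analysis, and Section 5 extends the existence result. The longer proofs are in the Appendix.

## 2 Literature

The centralized problem with unequal sizes, an unrestricted common due date and absolute deviation costs was solved by Kanet [9]. Job-dependent weights are treated in [7].

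The study of strategic arrival times to a stochastic queue began with [5] and is surveyed in [8]. Later models include general service distributions [2] and a combination of earliness, tardiness and waiting costs [13]. Service requirements in these models are identically distributed, and the equilibria studied are symmetric and mixed. The closest work is [6]. We take from it the comparison of the lottery with the first and last positions, and Lemma 1 extends its description of pure equilibria. We know of no earlier analysis of this game with unequal known sizes.

In the bottleneck model with users who control fleets of vehicles, pure equilibria may fail to exist [14]. Discontinuous games without approximate equilibria go back to Sion and Wolfe [15], and a three-player timing game of this kind appears in [10]. Park and Smith [12] study rushes in symmetric timing games with rank-dependent payoffs. In our examples the players have identical preferences and differ only in the delay they impose on others.

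Two of our tools are standard. The existence proof uses the fact that symmetric convex sets are closed under majorization [11]. The hardness proof is in the spirit of Deng and Papadimitriou's proof for the Shapley value of a weighted majority game [3], which also concerns the total weight preceding a player in a random order.

## 3 Model

There are $n\ge2$ customers. Customer $i$ has a job of size $p_i>0$, and the sizes are commonly known. Let $P=\sum_i p_i$ and $Q_i=P-p_i$.

The customers independently choose arrival times $T_i\in\mathbb R$, possibly at random. The machine serves jobs without interruption in order of arrival, breaks ties uniformly at random, and never idles while a job waits. The due date is $0$. A customer whose service starts at time $t$ pays
$$c(t)=\gamma t^-+\beta t^+,$$
where $t^\pm=\max\{\pm t,0\}$ and $\beta,\gamma>0$. We normalize $\beta+\gamma=1$, so that $c(t)=\beta t+t^-$.

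A strategy profile is an *$\varepsilon$-equilibrium* if no customer can lower his expected cost by more than $\varepsilon$. A Nash equilibrium is the case $\varepsilon=0$.

Suppose that service begins at time $-\tau\le0$. Compared with being first, a customer who is preceded by work $w$ *saves*
$$h(w)=c(-\tau)-c(w-\tau)=\min\{w,\tau\}-\beta w=\gamma w-(w-\tau)^+ .$$
The function $h$ is concave, $h(0)=0$, and $h$ is positive exactly on $(0,\tau/\beta)$.

Let $R_i$ be the work preceding customer $i$ in a uniformly random order of all the jobs. Its mean is $Q_i/2$.

## 4 Equilibrium analysis

### 4.1 Two-customer game

Let $p_1>p_2$. If both customers arrive at $-\tau$, customer 1 accepts the lottery only when $\tau=\beta p_2$, and customer 2 only when $\tau=\beta p_1$. By Lemma 1 below there is no pure equilibrium.

There is, however, a mixed one, similar to the equilibrium of Bertrand competition with unequal costs [1]. Customer 2 arrives at $-\beta p_2$, and customer 1 arrives uniformly during the next $\eta$ time units, where $\eta$ is small. Both pay $\beta\gamma p_2$, and customer 1 cannot do better. If customer 2 delays by $x\le\eta$, he gains at most $\gamma x$, but with probability $x/\eta$ he loses at least $\beta(p_1-p_2)$. A longer delay incurs this loss surely.

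Thus failure of the conditions for a pure equilibrium does not settle the question of existence.

### 4.2 General equilibrium properties

Consider the following conditions on customer $i$:
$$\mathrm E\,h(R_i)\ge0, \tag{A}$$
$$\mathrm E(\tau-R_i)^+\le \beta Q_i/2. \tag{B}$$
Condition (A) says that the lottery is as good as being first. Condition (B) is equivalent to $\mathrm E\,h(R_i)\ge h(Q_i)$, which says that the lottery is as good as being last. Indeed, each of the two inequalities forces $\tau<Q_i$, and in that range they coincide.

We will use the following monotonicity, which is immediate from the form of (B).

> **(M)** Condition (B) is preserved if competing jobs are enlarged or added, and it becomes strict if their total size increases.

**Lemma 1.** *The pure equilibria are exactly the profiles in which all customers arrive at one time $-\tau<0$ such that (A) and (B) hold for every customer.*

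The conditions also make sense when some sizes are zero. Let $K$ be the set of pairs $(p,\tau)\ge0$ that satisfy them for every customer. Recall that $p'$ *majorizes* $p$ if the two vectors have equal sums and, for each $m$, the $m$ largest entries of $p'$ sum to at least as much as those of $p$. This holds if and only if $p$ is a convex combination of permutations of $p'$ [11, Chapter 2].

**Lemma 2.** *The set $K$ is a closed convex cone. If $(p',\tau)\in K$ and $p'$ majorizes $p$, then $(p,\tau)\in K$.*

*Proof.* For a fixed order, $R_i$ is linear in $p$. Hence the slack in each of (A) and (B) is continuous, concave and positively homogeneous in $(p,\tau)$. The second claim follows because $K$ is invariant under permutations of the jobs. ∎

### 4.3 Symmetric equilibrium

For $L>1$, the most unequal way to divide work $L$ into jobs of size at most one is
$$v(L)=(1,\dots,1,r,0),\qquad 0<r\le1,$$
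with entries summing to $L$. The zero represents a negligible job. Further zeros would only repeat its conditions. Call $L$ *feasible* if $(v(L),\tau)\in K$ for some $\tau$.

From now on, $k\ge2$ is the integer determined by
$$\frac{2}{k(k+1)}\le\gamma<\frac{2}{k(k-1)}. \tag{1}$$

**Lemma 3.** *The feasible values form an interval $[L^*,\infty)$, where $k<L^*\le k+1$. Moreover,*
$$L^*\ge 2+\max\left\{\frac{3\beta}{2+6\beta},\ \frac{12\beta}{11+6\beta}\right\},$$
*with equality when $\beta\le\gamma$.*

For any penalties, $L^*$ is therefore the value of a convex, piecewise linear program in the two variables $r$ and $\tau$. Fix $\tau^*$ with $(v(L^*),\tau^*)\in K$, and define
$$\lambda^*=1/L^*.$$
By Lemma 3, $\lambda^*\to1/2$ as $\beta\to0$, and $\lambda^*\sim\sqrt{\gamma/2}$ as $\gamma\to0$.

**Proposition 4.** *If $\max_i p_i\le\lambda^*P$, then it is an equilibrium for all customers to arrive at $-\tau^*P/L^*$.*

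*Proof.* Rescale time so that $P=L^*$. All sizes are then at most one. After both vectors are padded with zeros, $v(L^*)$ majorizes $p$. Apply Lemmas 2 and 1. ∎

**Example.** If $\beta=\gamma$, then $L^*=17/7$ and $\tau^*=6/7$. After rescaling, the extremal sizes are $(7,7,3,0)$ and everyone arrives at $-6$. The expected absolute deviations from the due date are as follows.

| Job size | Going first | Lottery | Going last |
|---|---|---|---|
| 7 | 6 | 4 | 4 |
| 3 | 6 | 5 | 8 |
| 0 | 6 | 6 | 11 |

At any earlier common time a long job prefers to go last. At any later one the negligible job prefers to go first.

### 4.4 Nonexistence of equilibrium

We now allow arbitrary mixed strategies. The main step is to describe all approximate equilibria of the game obtained by omitting the negligible job.

**Lemma 5.** *Let $k$ satisfy (1) and let $0<r<1$. If $k=2$, assume also that $r>\beta/2$. Consider $k$ long jobs of size $1$ and one short job, denoted $s$, of size $r$. Every sequence of $\varepsilon_\nu$-equilibria with $\varepsilon_\nu\to0$ has a subsequence along which the following hold, for some $\tau\in(\beta,k+r-1)$, some $z\in[0,1]$ and some times $t_\nu\to-\tau$.*

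*(a) All arrival times converge in probability to $-\tau$.*

*(b) $\Pr(T_j=t_\nu)\to1$ for every long job $j$, while $\Pr(T_s<t_\nu)\to z$ and $\Pr(T_s=t_\nu)\to1-z$.*

*(c) If $z=0$, then (A) and (B) hold for every customer. If $z>0$, then $\mathrm E\,h(R_s)\le0$.*

For $\beta>\gamma/5$, our construction takes $k+r$ slightly below $L^*$ and adds two very small jobs. Both want to arrive before the others. They are then both early, so each wants to arrive after the other small job.

**Proposition 6.** *For all $\beta,\gamma>0$ and every $\lambda>\lambda^*$, there is an instance with at most $k+3$ customers and $\max_i p_i<\lambda P$ that has no Nash equilibrium, pure or mixed. If $\beta>\gamma/5$, the instance can be chosen to have no $\varepsilon$-equilibrium for some $\varepsilon>0$.*

### 4.5 Recognizing instances with a pure equilibrium

Propositions 4 and 6 give the best guarantee in terms of the share of the longest job. An efficient exact test for pure equilibrium is unlikely to exist.

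**Proposition 7.** *Let $\beta=\gamma$. Deciding whether an instance with positive integer sizes, written in binary, has a pure equilibrium is #P-hard under polynomial-time Turing reductions.*

## 5 Sensitivity analysis

### 5.1 Unknown job sizes

The arrival time in Proposition 4 does not depend on how the work is divided. Suppose the sizes are random, with any joint distribution and any private information. If their total is surely $P$ and none exceeds $\lambda^*P$, the same time remains an equilibrium, because no deviation is profitable for any realization of the sizes.

### 5.2 Due dates for completion

Proposition 4 extends to penalties on completion times, with $\beta$ and $\gamma$ exchanged in the definition of $\lambda^*$. Suppose that $(p,\tau)$ satisfies (A) and (B) for the exchanged penalties, and let everyone arrive at $\tau-P$. The completion time of job $i$ is distributed as $\tau-R_i$. A later arrival completes no earlier than $\tau>0$, and an earlier arrival completes before $\tau-Q_i<0$. Conditions (A) and (B), respectively, rule out these deviations. We do not claim the analogue of Proposition 6 for this variant.

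## 6 Conclusion

Simultaneous arrival tolerates large differences in job size. With equal penalties, it remains an equilibrium as long as no job exceeds $7/17$ of the work. No larger fraction guarantees a Nash equilibrium, or even $\varepsilon$-equilibria for every $\varepsilon>0$.

Two questions remain open. The first is the sharp bound for approximate equilibria when $\beta\le\gamma/5$, where we have excluded only exact ones. The second is the complexity of deciding whether a mixed equilibrium exists.

## Appendix - Proofs

### Proof of Lemma 1

Let $-\tau$ be the earliest arrival time in a pure equilibrium, and let $I$ be the set of customers who choose it. Some customer has positive cost. If $\tau\le0$, he gains by arriving just before $0$, so $\tau>0$. A lone first customer gains from a small delay, so $|I|\ge2$.

A member of $I$ can arrive just after the other members. Hence (B) holds in the game restricted to $I$, and in particular the total size $P_I$ of these jobs exceeds $\tau$. A customer outside $I$ therefore saves at most $h(P_I)$. By (M), he would save strictly more by joining $I$. Thus $I$ contains everyone. Condition (A) follows from the option of arriving just before $-\tau$.

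Conversely, suppose (A) and (B) hold. An earlier arrival has a negative saving. A later arrival starts no earlier than $Q_i-\tau>0$ and saves at most $h(Q_i)$. Neither is profitable. ∎

### Proof of Lemma 3

If $L'>L$, then $v(L)/L$ majorizes $v(L')/L'$ after padding with zeros. By Lemma 2, the feasible set is closed upward and contains those of its limit points that exceed $1$.

Consider the sizes $(1,1,r,0)$. For a unit job, the job of size $r$ and the zero job, respectively,
$$\mathrm E(\tau-R_i)^+\ge\frac\tau2-\frac r6,\qquad \mathrm E\min\{R_i,\tau\}\le\frac{2\tau}3,\qquad \mathrm E\min\{R_i,\tau\}\le\frac{2\tau}3+\frac r{12}.$$
All three are equalities when $r\le\tau\le1$. Condition (B) for a unit job and condition (A) for the other two jobs therefore require
$$\tau\le\beta(1+r)+\frac r3,\qquad \tau\ge\frac{3\beta}2,\qquad \tau\ge\frac{3\beta(2+r)}4-\frac r8. \tag{2}$$
Eliminating $\tau$ shows that $r$ is at least the maximum in the lemma. This gives the lower bound on $L^*$.

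If $\beta\le1/2$, let $r$ equal this maximum and let $\tau=\beta(1+r)+r/3$. Then $r\le3\beta/2\le\tau\le6/7$, so the three conditions just considered hold. Condition (A) for a unit job reads $\tau/2+r/6\ge\beta(1+r)/2$, which also holds. The remaining cases of (B) follow from (M). This proves the equality.

Next let $L=m\ge2$ be an integer and write $\tau=m-1-\sigma$. Condition (B) for a unit job forces $\sigma>0$, and it can be written as $\mathrm E\min\{Q_i-R_i,\sigma\}\ge\gamma Q_i/2$. Condition (A) for the zero job is $\mathrm E(R_i-\tau)^+\le\gamma m/2$. They imply
$$\sigma\ge\frac{\gamma m}2,\qquad \frac{1+2\sigma}{m+1}\le\frac{\gamma m}2,$$
and are equivalent to these inequalities when $\sigma\le1$. The inequalities are compatible exactly when $\gamma m(m-1)\ge2$. Hence $k$ is infeasible.

For $m=k+1$, take $\sigma=\gamma m/2$. By (1), $\sigma\le1$ unless $k=2$ and $\beta<1/3$, a case covered above. Condition (A) for a unit job is $\sigma/m\le\gamma(m-1)/2$, which holds. Condition (B) for the zero job follows from (M). Hence $k+1$ is feasible. ∎

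### Proof of Lemma 5

**Step 1: A limit that preserves the order of arrivals.** A weak limit of arrival times does not distinguish arriving together from arriving a moment apart. We therefore use quantiles.

Given a profile, let $G$ be the average of the $n=k+1$ arrival cdfs, and let $q$ be its quantile function. With independent $\xi_i$, uniform on $[0,1]$, define the *slot* of customer $i$ by
$$U_i=G(T_i-)+\xi_i\,[G(T_i)-G(T_i-)].$$
The slots are independent and $T_i=q(U_i)$ almost surely. Serving in order of slots implements the tie-breaking rule. The cdfs $x_i$ of the slots satisfy $\sum_i x_i(u)=nu$, so they are $n$-Lipschitz. Each atom $t$ of $G$ gives a *block* $(G(t-),G(t))$, on which $q$ is constant and every $x_i$ is affine.

If customer $i$ takes slot $u$, his service starts at
$$V_i(u)=\max\Big\{q(u),\ \max_{j\ne i:\,U_j<u}\Big[q(U_j)+\sum_{l\ne i:\,U_j\le U_l<u}p_l\Big]\Big\}.$$
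Let $\psi_i(u)=\mathrm E\,c(V_i(u))$. His expected cost is $C_i=\int\psi_i\,dx_i$.

By arriving at the time of a block, he pays the mean of $\psi_i$ over that block. By arriving just before or just after a suitable time, he can approach either end value of $\psi_i$ on a block, or its value at any slot outside the blocks. On a block,
$$-\psi_i'(u)=\sum_{j\ne i}x_j'(u)\,\mathrm E\big[\min\{p_j,V_{ij}(u)^-\}-\beta p_j\big], \tag{3}$$
where $V_{ij}$ is defined like $V_i$ with job $j$ also removed.

Now take the given sequence. Arriving at $0$ costs at most $\beta P$, so the costs are bounded and the arrival times are tight. Pass to a subsequence along which:

- the $C_i$ converge and the $x_i$ converge uniformly;
- $q$ converges at the continuity points of its limit;
- the complement in $[0,1]$ of the union of the blocks converges in the Hausdorff metric.

We use the same symbols for the limits and define $V_i$ and $\psi_i$ from them. The limit blocks are the intervals complementary to the limit set. Each is a limit of blocks, so on it $q$ is constant, the $x_i$ are affine and (3) holds.

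Couple the slots so that they converge almost surely. The limit slots are almost surely distinct continuity points of $q$. Hence $\psi_i^\nu(u_\nu)\to\psi_i(u)$ whenever $u_\nu$ tends to a continuity point $u$ of $q$. Means and end values on blocks also converge, since (3) is uniformly bounded. Fatou's lemma gives $\int\psi_i\,dx_i\le C_i$.

Customer $i$ *participates* in a block if $x_i$ increases on it. A block with at least two participants is a *rush*. On a block with only one participant, his $\psi_i$ is constant and the other $\psi_j$ are affine, so we may treat its slots individually.

An *option* is either a rush, whose cost is the mean of $\psi_i$, or a continuity point $u$ of $q$ outside the rushes, whose cost is $\psi_i(u)$. We obtain two properties.

- **(P1)** Every option and every end value on a rush costs customer $i$ at least $C_i$. So does arriving at any time that is not an atom of some $q(U_j)$.
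- **(P2)** Almost surely, $U_i$ lies in an option that costs exactly $C_i$.

The first follows by passing to the limit in the corresponding deviations. The second follows from the first and $\int\psi_i\,dx_i\le C_i$.

**Step 2: The first rush.** Let $\tau=-q(0+)$. If $\tau\le0$, arriving just before $0$ shows that all $C_i$ vanish. This is impossible, since at most one job starts at $0$. Thus $\tau>0$.

If a rush begins at slot $0$, then $\tau$ is finite. Otherwise, choose $i$ with $x_i(u)>0$ for all $u>0$. By (P2), every interval $(0,\eta)$ contains an option that costs him $C_i$. Hence $\tau$ is finite and $C_i=\gamma\tau$. In both cases (P1) gives $C_j\le\gamma\tau$ for all $j$.

For $x\in[0,1]^n$, define
$$f_i(x)=\mathrm E\,h\Big(\sum_{j\ne i}p_jY_j\Big),$$
where the $Y_j$ are independent Bernoulli variables with means $x_j$. Wherever $q(u)=-\tau$, we have $\psi_i(u)=\gamma\tau-f_i(x(u))$.

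*Claim. If $\tau>\beta$, there is a rush $(u_0,u_1)$ at time $-\tau$ such that at most one customer has $x_i(u_0)>0$. Such a customer, called the leader, has $C_i=\gamma\tau$.*

We may assume that no rush begins at $0$, and take $i$ as above. Since $\tau>\beta$, both $h(1)$ and $h(r)$ are positive.

Suppose no other customer has an atom at time $-\tau$. Let $i$ arrive at a non-atom $-\tau+\eta$, with $\eta$ small. He saves $\gamma\eta$ if no job precedes him, and at least $\min\{h(1),h(r)\}-\eta$ if exactly one does. The probability that two or more precede him is negligible compared with the probability of exactly one, and the loss in that event is bounded. His expected saving is positive, contrary to (P1).

So some other customer has an atom at $-\tau$. Let $u_0$ be the last slot at which $x_j=0$ for all $j\ne i$. Just to the right of $u_0$ we have $q=-\tau$ and $f_i(x(u))>0$. By (P1), these slots lie in a rush. That rush begins at $u_0$, because the $x_j$ are affine on it. This proves the claim.

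**Step 3: Properties of the first rush.** We first record some facts about $f_i$ that hold for every $\tau>0$. The function $f_i$ is affine in each coordinate. Since $h$ is concave, each partial derivative $\partial_jf_i$ is nonincreasing in $x$. Thus $f_i$ is concave along any segment $x^0+wy$, $0\le w\le1$, with $y\ge0$. If $\bar f_i$ is its mean on the segment, integration by parts gives
$$f_i(x^0+y)-\bar f_i=\sum_{j\ne i}y_j\int_0^1 w\,\partial_jf_i\,dw,\qquad \bar f_i-f_i(x^0)=\sum_{j\ne i}y_j\int_0^1(1-w)\,\partial_jf_i\,dw. \tag{4}$$

Let $S_i(x)$ be the average of $\partial_jf_i(x)$ over the long jobs $j\ne i$. Among these jobs, $x_j\ge x_l$ implies $\partial_jf_i\ge\partial_lf_i$. Chebyshev's sum inequality therefore gives, with sums over the same jobs,
$$\sum x_j\,\partial_jf_i\ge S_i\sum x_j,\qquad \sum(1-x_j)\,\partial_jf_i\le S_i\sum(1-x_j). \tag{5}$$

Write
$$\sigma=k+r-1-\tau,\qquad H=\mathrm E\,h(R_s)=\frac{h(0)+\dots+h(k)}{k+1}.$$

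In the rest of this step assume $\tau>\beta$. Let $a=x(u_1)$ and $y=a-x(u_0)$, and let $\bar f_i$ be the mean of $f_i$ over the first rush. By (P1), a leader has $\bar f_i\le0$.

*Fact 1. Every customer satisfies $\bar f_i\ge f_i(a)$. In particular, $\tau<Q_i$ for all $i$.*

For a participant this follows from (P1) and (P2). For a leader, $f_i$ starts at zero, so concavity gives $f_i(a)\le2\bar f_i\le\bar f_i$.

Any other customer $l$ has $x_l=0$ throughout the rush. There, $\partial_jf_l\le\partial_jf_i$ for distinct participants $i$ and $j$. Summing the first identity in (4) over the $m\ge2$ participants gives $(m-1)(f_l(a)-\bar f_l)\le0$.

Finally, $\tau\ge Q_i$ would make every $\partial_jf_i$ with $j\neq i$ positive, contradicting the inequality just proved.

*Fact 2. If $H\ge0$, no long job is the leader. If $H>0$, there is no leader.*

Let $H_m$ be the average of $h(0),\dots,h(m)$. If $H_m\le0$ for some $0<m<k$, then $h(m)\le0$, all later terms are negative, and $H<0$. So $H\ge0$ implies $H_m>0$ for $0<m<k$.

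A lottery with $m$ long competitors saves $H_m$. If $s$ is also present, it saves at least $(1-r)H_m+rH_{m+1}$, by concavity in the size of $s$. The leader's $\bar f_i$ is an average of such savings, and with positive probability he has a competitor. In both stated cases this makes $\bar f_i$ positive, a contradiction.

*Fact 3. If no long job is the leader, then $S_s(a)<0$.*

Along the rush, $f_s$ equals the concave function $w\mapsto f_s(wa)$. Its initial slope is positive, because $h(1)>0$ and some long job participates. By Fact 1 its final slope is negative. Apply the first inequality in (5).

*Fact 4. Suppose that $\sigma\le1$, that job $i$ is long, and that no other long job is the leader. Then $\sigma>\gamma$ and $S_i(a)\le0$. The latter inequality is strict when $a_s$ is set to $1$.*

Here sums and products range over the long jobs other than $i$. Since $\sigma\le1$, customer $i$ can be late in the first rush only if all of those jobs precede him. Hence
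$$S_i(a)=\gamma-\Lambda\Pi,\qquad \Lambda=a_s\sigma+(1-a_s)(\sigma-r)^+\le\sigma,$$
where $\Pi\le1$ is the average over $j$ of $\prod_{l\ne j}a_l$. It suffices to prove that $\Lambda\Pi\ge\gamma$ and $\sigma\Pi>\gamma$.

Let $W$ be the competing work that arrives by the end of the rush, and let $R$ be the work preceding $i$ if he joins the rush. Fact 1 says that
$$0<\frac\gamma2\Big(\sum a_j+ry_s\Big)=\gamma\,\mathrm E(W-R)\le\mathrm E\big[(W-\tau)^+-(R-\tau)^+\big]. \tag{6}$$

Suppose $k\ge3$. Given any set of arrivals, $R=W$ with positive probability. So the right side of (6) is strictly less than $\mathrm E(W-\tau)^+=\Lambda\prod a_j$. In particular all these $a_j$ are positive. The inequality between arithmetic and harmonic means gives
$$\Lambda\Pi\ge\frac{(k-1)\Lambda\prod a_j}{\sum a_j}>\gamma .$$

Suppose $k=2$, so that $\Pi=1$ and $\gamma\ge1/3$. Let $j$ be the other long job. The event that $j$ is in the rush and follows $i$ contributes at most $a_j\Lambda/2$ to the right side of (6). Any other contribution requires the order $j,i,s$ within the rush, which has probability $a_jy_s/6$. Thus
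$$\gamma(a_j+ry_s)\le a_j\Lambda+\tfrac13a_jy_s\min\{r,\sigma\}. \tag{7}$$
It follows that $a_j>0$ and $\Lambda\ge\gamma$.

It remains to exclude $\sigma=\gamma$. In that case $\Lambda=\sigma$, so $a_s=1$. Also $\tau=r+\beta>3\beta/2$. For $k=2$, the quantity $H$ vanishes at $\tau=3\beta/2\le1$ and is strictly increasing in $\tau$ on $[0,2]$. So $H>0$, there is no leader, and $y_s=1$. Now (7) gives $3\gamma r\le\min\{r,\gamma\}$. This forces $\gamma=1/3$ and $r\le1/3=\beta/2$, contrary to our assumption.

**Step 4: Some rush ends at slot $1$.** Suppose not, and choose $l$ with $x_l(u)<1$ for all $u<1$. By (P2), every interval $(1-\eta,1)$ contains an option that costs him $C_l$. Since $c(t)\ge\beta t$,
$$\beta(Q_l-\tau)\le C_l\le\gamma\tau .$$
Thus $\tau\ge\beta Q_l>\beta$, and the first rush exists. It ends before slot $1$, so $a_l<1$.

Moreover, $h\ge0$ on $[0,Q_l]$, and $h(1),h(r)>0$. Any customer with $Q_i\le Q_l$ therefore has $\bar f_i>0$. So neither $l$ nor any long job is the leader. Fact 1 and (P1) give
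$$f_l(a)\le\bar f_l\le\gamma\tau-C_l\le\tau-\beta Q_l=f_l(\mathbf 1). \tag{8}$$

*Suppose $l=s$.* By Fact 3, (5) and concavity, $f_s(\mathbf 1)<f_s(a)$ unless $a_j=1$ for all long $j$. So all long jobs are surely in the first rush.

Fact 1 for a long job is then an average of two instances of (B), one with $s$ present and one with $s$ absent. At least one of them holds. By (M), condition (B) holds strictly for $s$. This says that $\bar f_s>f_s(\mathbf 1)$, contradicting (8).

*Suppose $l$ is long.* Then $\sigma\le\gamma Q_l<\gamma k$, which by (1) is less than $1$ when $k\ge3$. We first show that $f_l(\mathbf 1)<f_l(a)$ unless $a_j=1$ for all $j\ne l$.

- Let $\sigma\le1$. Raise the long coordinates of $a$ to $1$ along a segment. By Fact 4 and (5), this does not increase $f_l$. It strictly decreases $f_l$ if $a_s=1$ and some coordinate other than $l$ moves. Then raise $a_s$ to $1$. The derivative is now $\gamma r-\min\{r,\sigma\}<0$.
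- Let $\sigma>1$, so that $k=2$ and $\tau<r$. With $j$ the other long job, $\partial_jf_l=\tau(1-x_s)-\beta$ and $\partial_sf_l=\tau(1-x_j)-\beta r$. Each is negative when the other coordinate equals $1$. By Fact 1, one of them is nonpositive at $a$. Raise that coordinate first, and then the other.

By (8), we conclude that $a_j=1$ for all $j\ne l$. In both cases $\sigma>\gamma$.

Now consider a long customer who has one long competitor in the first rush with probability $\xi$ and the other long competitors in it surely, while $s$ behaves as given. Let $g(\xi)$ be his mean saving over the rush minus his saving at its end. The function $g$ is affine. Inequality (8) gives $g(1)\le0$. Fact 1 for a long job other than $l$ gives $g(a_l)\ge0$. Since $a_l<1$, it follows that $g(0)\ge0$.

If $k\ge3$, then $\sigma<1$, and the customer is never late when one long competitor is absent. So $g(0)<0$, a contradiction.

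If $k=2$, then $g(0)=-y_sh(r)/2$, which forces $y_s=0$. Thus $s$ surely precedes the rush, and
$$g(1)=\tfrac12[h(r)-h(1+r)]=\tfrac12[\min\{1,\sigma\}-\gamma]>0,$$
again a contradiction.

**Step 5: The last rush is the first rush.** Let $b$ be the value of $x$ at the beginning of the rush that ends at slot $1$. The time $V_{ij}$ is at least $-\tau$ plus the preceding work, so the expectation in (3) is at most $\partial_jf_i(x(u))$. A participant's mean cost in this rush is at most his cost at its beginning. Integrating by parts, every participant $i$ satisfies
$$\sum_{j\ne i}(1-b_j)\int_0^1(1-w)\,\partial_jf_i\big(b+w(\mathbf 1-b)\big)\,dw\ge0. \tag{9}$$
Note that $b+w(\mathbf 1-b)$ is at least $w\mathbf 1$ and at least $b$.

*Suppose $s$ participates.* The derivative $\partial_jf_s(w\mathbf 1)$ is the same for all long $j$, so (9) and (4) give
$$H=k\int_0^1(1-w)\,\partial_jf_s(w\mathbf 1)\,dw\ge0.$$
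This implies $h(1)>0$, that is, $\tau>\beta$. So the first rush exists, and by Fact 2 no long job is the leader. If the two rushes differ, then $b\ge a$, and Fact 3 gives $S_s(b)<0$. By (5), this contradicts (9).

*Suppose $s$ does not participate, so that $b_s=1$.* Then (9) holds for every long job. Indeed, a long nonparticipant $l$ has $b_l=1$, so on this rush $\partial_jf_l\ge\partial_jf_i$ for distinct participants $i$ and $j$. Summing (9) over the participants gives (9) for $l$.

By (9), some derivative on this rush is nonnegative. Hence $h(r+1)\ge h(r)$, which gives $\tau\ge r+\beta$, and the first rush exists.

Also $\sigma<1$. Otherwise every derivative with positive weight in (9) would be at most $\gamma-w^{k-2}$, whereas by (1)
$$\int_0^1(1-w)(\gamma-w^{k-2})\,dw=\frac\gamma2-\frac1{k(k-1)}<0.$$
Let $i$ be the leader if the leader is long, and any long job otherwise. If the two rushes differ, then $b\ge a$ and $b_s=1$, so Fact 4 gives $S_i(b)<0$. By (5), this contradicts (9). Thus the rushes coincide, and $s$ is the leader.

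In both cases there is a single rush. It takes place at time $-\tau$, ends at slot $1$, and surely contains all the long jobs. Let $z=x_s(u_0)$, and let $t_\nu$ be the times of the blocks converging to this rush. This gives (a) and (b), and Fact 1 gives $\tau<k+r-1$.

If $z=0$, then (A) follows from $C_i\le\gamma\tau$ and (B) from Fact 1. If $z>0$, then $H\le0$ by Fact 2. ∎

### Proof of Proposition 6

Choose $L=k+r<L^*$ with $0<r<1$ and $1/L<\lambda$. If $k=2$, we also require $r>\beta/2$. Lemma 3 permits this, since $12\beta/(11+6\beta)>\beta/2$. Under our normalization, $\beta>\gamma/5$ means $\beta>1/6$.

**The case $\beta\le1/6$.** Here $k=2$ and $L^*=2+3\beta/(2+6\beta)$. Take the sizes $(1,1,r)$. Applying Lemma 5(a) to a constant sequence shows that any Nash equilibrium is pure. It must then satisfy the first two inequalities in (2). These imply $r\ge3\beta/(2+6\beta)$, a contradiction.

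**The case $\beta>1/6$.** Take $k$ long jobs and the job $s$ of size $r$, and call these the *main* jobs. Add two jobs $e$ and $e'$, each of size $\delta$. We claim that for all sufficiently small $\delta$ there is no $\delta^2$-equilibrium.

Suppose such equilibria exist along a sequence $\delta\to0$. Removing $e$ and $e'$ changes any start time, and hence any cost, by at most $2\delta$. So the strategies of the main customers form a $(\delta^2+4\delta)$-equilibrium of the game in Lemma 5. Pass to the subsequence provided there.

*The added jobs arrive before $t_\nu$.* Let $R_0$ be the work preceding the zero job in a random order of $v(L)$. In the limit, an added job saves
$$\begin{array}{ll}
z\,h(r)&\text{by arriving just before }t_\nu,\\[2pt]
J:=z\,\mathrm E\,h(r+R_s)+(1-z)\,\mathrm E\,h(R_0)&\text{by arriving at }t_\nu,\\[2pt]
\text{at most }h(L)&\text{by arriving later, uniformly in the arrival time.}
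\end{array}$$

We show that $J<z\,h(r)$. If $z=0$, then Lemma 5(c) and (M) give all the conditions for $v(L)$ except (A) for the zero job. Since $L$ is infeasible, $J=\mathrm E\,h(R_0)<0$.

If $z>0$, then $H=\mathrm E\,h(R_s)\le0$. We have $h(r+j)\le h(r)+h(j)$, with strict inequality at $j=k$. Therefore $\mathrm E\,h(r+R_s)<h(r)$.

Also, $H\le0$ and (1) give $\mathrm E(R_s-\tau)^+\ge\gamma k/2\ge1/(k+1)$, so $\tau\le k-1$. The zero job is preceded by $s$ and exactly $j$ long jobs with probability $(j+1)/((k+1)(k+2))$. Hence
$$\mathrm E\,h(R_0)-H=\sum_{j=0}^k\frac{(j+1)\,[h(j+r)-h(j)]}{(k+1)(k+2)}\le\frac r2\left[\frac{k(k-1)}{(k+1)(k+2)}-\beta\right]<0.$$
For $k=2$ the last inequality is $\beta>1/6$. For $k\ge3$ it follows from
$$\gamma<\frac{2}{k(k-1)}<\frac{4k+2}{(k+1)(k+2)}.$$
So $\mathrm E\,h(R_0)<0$, and again $J<z\,h(r)$.

Concavity of $h$ gives $J\ge\frac12[z\,h(r)+h(L)]$, so $h(L)<z\,h(r)$ as well. Arriving at or after $t_\nu$ thus loses an amount bounded away from zero. Consequently,
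$$\Pr(T_e<t_\nu,\ T_{e'}<t_\nu)\to1. \tag{10}$$

*Delaying until just before $t_\nu$.* Let $V_{ij}$ now denote the start time of a job that arrives just before $t_\nu$ when jobs $i$ and $j$ are removed. Put
$$m_{ij}=\mathrm E\min\{p_j,V_{ij}^-\}-\beta p_j .$$

Move the arrival of customer $i$ from an earlier time up to just before $t_\nu<0$. His start time changes in two ways.

- It advances with his arrival time while the machine is idle. This lowers his cost.
- It jumps by $p_j$ when he passes job $j$. The jump begins no later than $V_{ij}$, so it lowers his cost by at least $\min\{p_j,V_{ij}^-\}-\beta p_j$.

The variable $V_{ij}$ is independent of $T_i$, $T_j$ and the tie-break between them. If all $m_{ij}\ge0$, the equilibrium condition therefore gives
$$\frac12\sum_{j\ne i}m_{ij}\Pr(T_i\le T_j<t_\nu)\le\delta^2.$$

Suppose that, with probability tending to one, no main job other than $i$ arrives before $t_\nu$. Then $V_{ij}\to-\tau$ in probability, and $\liminf m_{ij}/p_j\ge\min\{1,\tau\}-\beta>0$ for every $j\ne i$. For such a customer $i$,
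$$\Pr(T_i\le T_j<t_\nu)\to0\qquad\text{for every }j\ne i. \tag{11}$$

By Lemma 5(b), this applies to $i=s$. Together with (10), it shows that $e$ precedes all the main jobs with probability tending to one. His cost is then at least $\gamma\tau-o(1)$. Arriving just before $t_\nu$ would cost $\gamma\tau-z\,h(r)+o(1)$, and $h(r)>0$. Therefore $z=0$.

Now (11) applies to $e$ and $e'$ as well. Both $\Pr(T_e\le T_{e'}<t_\nu)$ and $\Pr(T_{e'}\le T_e<t_\nu)$ tend to zero, contradicting (10). ∎

### Proof of Proposition 7

Given positive integers $\alpha_1,\dots,\alpha_m$ and an integer $y$, it is #P-hard to count the sets $S$ with $\alpha(S):=\sum_{j\in S}\alpha_j\le y$. This is the knapsack counting problem; see, e.g., [4].

Let $D=1+\sum_j\alpha_j$. For integers $0\le y\le D$ and $0\le\kappa\le m$, define
$$N_\kappa(y)=\sum_{|S|=\kappa}(y-\alpha(S))^+ .$$
For $y<D$, the required count is $\sum_\kappa[N_\kappa(y+1)-N_\kappa(y)]$. By binary search, it suffices to decide whether $N_\kappa(y)\le N$ for a given integer $0\le N\le\binom m\kappa D$.

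*The instance.* There are three large jobs $1,2,3$, a tiny job $0$, and $m$ small jobs of sizes $b_j=D+\alpha_j$. Let $Z=\sum_jb_j$, and let $M$ be a sufficiently large absolute constant times $Z$. Set
$$p_2=15M,\qquad \tau=15M+\kappa D+y.$$
We will choose $p_1=19M+O(Z)$ and $p_3=9M+O(Z)$, with absolute implied constants. For now let $p_0=0$.

A customer is early if no large job precedes him, or if job 3 is the only one that does. He is late if job 1 precedes him, or if both 2 and 3 do. Generate the random order by independent uniform ranks and integrate over the customer's own rank. This gives
$$\mathrm E(\tau-R_0)^+=\frac\tau3-\frac{p_3+Z}{12}+X_0,\qquad \mathrm E(\tau-R_1)^+=\frac\tau2-\frac{p_3+Z}6+X_1,$$
where, for $i=0,1$,
$$X_i=\sum_S w_i(|S|)\,(\kappa D+y-b(S))^+,\qquad w_i(j)=\int_0^1u^{j+1}(1-u)^{m-j+2-i}\,du .$$

Terms with $|S|>\kappa$ vanish. In terms with $|S|<\kappa$ the positive part can be dropped, so their sum $\ell_i$ is computable in polynomial time. Thus $X_i=\ell_i+w_i(\kappa)N_\kappa(y)$.

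Put $\hat X_i=\ell_i+w_i(\kappa)(N+\frac12)$. This is $O(Z)$, because $\sum_Sw_i(|S|)\le1$. Define $p_3$ and then $p_1$ by
$$\frac\tau2-\frac{p_3+Z}6+\hat X_1=\frac{p_2+p_3+Z}4,\qquad \frac{2\tau}3+\frac{p_3+Z}{12}-\hat X_0=\frac{p_1+p_2+p_3+Z}4 .$$
These sizes have the promised form.

The slack of (A) for job 0 is now $w_0(\kappa)(N+\frac12-N_\kappa(y))$, and the slack of (B) for job 1 is $w_1(\kappa)(N+\frac12-N_\kappa(y))$. Finally, set $p_0=w_1(\kappa)/4$. This leaves the first slack unchanged and changes the second by at most $p_0$, so neither changes sign.

*Suppose $N_\kappa(y)>N$.* Both conditions fail at $\tau$. Condition (A) then fails at every smaller value, and (B) at every larger one. By Lemma 1 there is no pure equilibrium.

*Suppose $N_\kappa(y)\le N$.* Both conditions hold, and (M) gives (B) for every job. Condition (A) for jobs 1, 2 and 3 has slack $3M$, $2M$ and $3M/2$, respectively, up to $O(Z)$, so it holds.

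A small job $j$ has the same competitors as job 0, except that one size is lowered from $b_j$ to $p_0$. This lowers $Q_i/4$ by $(b_j-p_0)/4$. It lowers $\mathrm E\min\{R_i,\tau\}$ by at most $(b_j-p_0)/6$, because the change matters only when that competitor precedes the customer and job 1 follows him. So (A) holds for the small jobs too, and arriving together at $-\tau$ is an equilibrium.

All sizes are positive rationals of polynomial length, and clearing denominators makes them integers. ∎
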